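# Optimal step sizes for the modified Levenberg-Marquardt method with parameter exponent below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated modified Levenberg-Marquardt (LM) method of J. Fan (Mathematics of Computation 83 (2014), 1173–1187) applies a line search to the approximate LM step. With the LM parameter $\mu_k\|F_k\|^\delta$, $0<\delta<1$, it converges with order $1+2\delta$ under the local error bound condition and Lipschitz continuity of the Jacobian. We determine how far this order can be raised by the choice of the step size. Under the same conditions, a cyclic rule built from the singular values of the Jacobian has R-order at least $p>1+2\delta$, where
$$p^r=2\delta(p^{r-1}+\dots+p)+2+\delta$$
and $r$ is the number of distinct nonzero singular values of the Jacobian at the limit. We construct examples showing that no bounded deterministic step size rule without extra evaluations can guarantee a higher order, even with unlimited memory. Matching bounds are also proved for any number of approximate LM steps, the lower bound then requiring a sufficiently large dimension.

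## 1. Introduction

The Levenberg-Marquardt method is a standard tool for the nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:R^n\to R^n$ has a continuous Jacobian $J$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$, denote the solution set by $X^*$, and use the 2-norm throughout.

Yamashita and Fukushima [13] proved that the LM method with parameter $\lambda_k=\|F_k\|^2$ converges quadratically under a local error bound, which allows singular and nonisolated solutions. Fan [5] obtained cubic convergence by adding an approximate LM step that reuses $J_k$, and treated several such steps in [6]. In [7] Fan introduced a line search for the approximate step, and Chen [3] extended that method by a second approximate step. The iterations of these methods have the form
$$d_{k,j}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_{k,j}),\qquad y_{k,j+1}=y_{k,j}+\alpha_{k,j}d_{k,j},\qquad j=0,\dots,q,\tag{1.2}$$
with $y_{k,0}=x_k$, $\alpha_{k,0}=1$ and $\lambda_k=\mu_k\|F_k\|^\delta$. The step $j=0$ is the *LM step*, the other $q$ are the *approximate steps*, and $y_{k,q+1}$ is the trial point.

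For $q=1$, the main theorem of [7] gives the order $\min\{1+2\delta,3\}$ for $0<\delta\le2$. The range $\delta<1$ and the line search are the two new features of that paper. However, its proof uses only that the step size is bounded and is no worse than the unit step for the linearized residual. This leaves open whether a step size can recover the order that is lost when $\delta<1$.

We show that it can recover a part, and we find that part exactly. For integers $q,r\ge1$ and $0<\delta<1$, put
$$c_i=(q+1)\delta+(1-\delta)\left(\left\lfloor\frac{iq}r\right\rfloor-\left\lfloor\frac{(i-1)q}r\right\rfloor\right),\qquad i\ge1.\tag{1.3}$$
These numbers are positive and have period $r$. Let $p=p(q,r,\delta)$ be the unique number greater than $1$ with
$$\sum_{i=1}^\infty c_ip^{-i}=1,\qquad\text{equivalently}\qquad p^r=1+\sum_{i=1}^rc_ip^{r-i}.\tag{1.4}$$
For $q=1$ this is the equation in the abstract. Our results are the following.

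* Suppose that $J$ is Lipschitz and the local error bound holds near the limit $x^*\in X^*$ of the iterates, and that $J(x^*)$ has $r$ distinct nonzero singular values. Then an explicit step size rule, which does not need to know $r$, has R-order at least $p$ (Theorem 3.5).
* For every bounded deterministic rule that uses only the values of $F$ and $J$ already computed, there is a $C^2$ problem of this kind on which the R-order is at most $p$ (Theorem 4.1). This holds for all $n\ge r$ if $q=1$, and for all $n\ge r(q+2r)$ if $q\ge2$.

We always have $p>1+(q+1)\delta$, and the difference tends to zero as $r\to\infty$. Thus the order $1+2\delta$ of [7] can be improved, as an R-order, in every fixed dimension. It is nevertheless the best order that such a rule can guarantee in all dimensions at once.

The rule is modelled on the finite termination of the gradient method on quadratics when the step sizes are the reciprocals of the eigenvalues [10]. Passing from finite termination to a multi-step rate is familiar from conjugate gradients [4]. For recent work on spectral step sizes in gradient methods, see [8, 9]. In the LM method each gain also lowers all later parameters $\lambda_k$, and this feedback produces (1.4).

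The lower bound uses the ideas of a resisting oracle and of residual polynomials [11, 12]. Here they must be carried out for infinitely many steps in a fixed dimension. General barriers for memoryless methods, such as those of Castro Marín [2], give the bound $4$ for one Jacobian and two function values, and do not involve $\delta$ or $r$.

Section 2 motivates and states the algorithm and proves its global convergence. Section 3 derives its convergence order, and Section 4 proves the lower bound. Section 5 gives some values of $p$.

## 2. The spectral modified Levenberg-Marquardt algorithm

Throughout, $0<\delta<1$ and $E_k=\|F_k\|$. The approximate steps are numbered consecutively: step $(k,j)$, $1\le j\le q$, has the number $t=qk+j-1$.

### 2.1. The motivation

Let $B_k=J_kJ_k^T(J_kJ_k^T+\lambda_kI)^{-1}$. Then $J_kd_{k,j}=-B_kF(y_{k,j})$, so
$$F(y_{k,j+1})=(I-\alpha_{k,j}B_k)F(y_{k,j})+\nu_{k,j},\tag{2.1}$$
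where $\nu_{k,j}$ is the linearization error. On a left singular vector of $J_k$ with singular value $\sigma$, the matrix $I-\alpha B_k$ acts as multiplication by
$$\frac{\lambda_k+(1-\alpha)\sigma^2}{\sigma^2+\lambda_k}.\tag{2.2}$$

The rule of [7] minimizes $\|(I-\alpha B_k)F(y_{k,1})\|$ over $\alpha\in[1,\hat\alpha]$. It can zigzag as steepest descent does [1]. For example, take $F(x)=\operatorname{diag}(s_1,s_2)x$ with $s_1>s_2>0$, and start near the origin and off the axes. Write $B_k=\operatorname{diag}(b_1,b_2)$ and $g=(I-B_k)F_k$. Then $F_{k+1}$ is the projection of $g$ onto the line orthogonal to $B_kg$. With $\varphi_k=|F_{k,2}/F_{k,1}|$, this gives
$$E_{k+1}=\frac{|b_1-b_2|\,|g_1g_2|}{\|B_kg\|},\qquad \varphi_{k+1}\varphi_k=\frac{b_1(1-b_1)}{b_2(1-b_2)}=\frac{s_2^2}{s_1^2}\bigl(1+O(\lambda_k)\bigr).$$
Since $\sum\lambda_k<\infty$, the ratio $\varphi_k$ stays between positive constants. Hence so does $E_{k+1}/E_k^{1+2\delta}$.

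The choice $\alpha=1+\lambda_k/\sigma^2$ instead makes one of the factors (2.2) vanish. It may gain nothing in the current iteration, but a full cycle through the singular values leaves only the effects of the nonlinearity.

### 2.2. The algorithm

Fix $\hat\alpha\in(1,2]$. Let $\sigma_{k,1}\ge\dots\ge\sigma_{k,n}$ be the singular values of $J_k$, and put $\sigma_{k,n+1}=0$. We retain those $\sigma_{k,i}$ for which
$$\sigma_{k,i}^2-\sigma_{k,i+1}^2\ge\lambda_k/(\hat\alpha-1),\tag{2.3}$$
and call them $\tau_{k,1}>\dots>\tau_{k,r_k}$. For $1\le j\le q$ we set
$$\alpha_{k,j}=1+\lambda_k/\tau_{k,i}^2,\qquad i=1+\bigl((qk+j-1)\bmod r_k\bigr),\tag{2.4}$$
and say that this step *uses the index* $i$. If $r_k=0$, we set $\alpha_{k,j}=1$. In both cases $\alpha_{k,j}\in[1,\hat\alpha]$.

The trial point is tested as in [7], by means of
$$\operatorname{Ared}_k=E_k^2-\|F(y_{k,q+1})\|^2,\qquad \operatorname{Pred}_k=\sum_{j=0}^q\Bigl(\|F(y_{k,j})\|^2-\|F(y_{k,j})+\alpha_{k,j}J_kd_{k,j}\|^2\Bigr).$$

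**Algorithm 2.1** (Algorithm SMLM).

*Step 1.* Choose $x_0\in R^n$, $q\ge1$, $0<\delta<1$, $1<\hat\alpha\le2$, $\mu_0>m>0$ and $0<\eta_0\le\eta_1\le\eta_2<1$. Put $k=0$.

*Step 2.* Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_kE_k^\delta$ and compute (1.2) with the step sizes (2.4).

*Step 3.* Let $\rho_k=\operatorname{Ared}_k/\operatorname{Pred}_k$. If $\rho_k\ge\eta_0$, accept $x_{k+1}=y_{k,q+1}$. Otherwise put $x_{k+1}=x_k$.

*Step 4.* Put
$$\mu_{k+1}=\begin{cases}4\mu_k,&\rho_k<\eta_1,\\ \mu_k,&\eta_1\le\rho_k\le\eta_2,\\ \max\{\mu_k/4,m\},&\rho_k>\eta_2.\end{cases}$$
Increase $k$ by one and return to Step 2.

For $q=1$ the algorithm makes as many evaluations per iteration as that of [7]. The additional work is the computation of the singular values of $J_k$.

### 2.3. The global convergence

**Lemma 2.2.** *Let $K=4(q+1)^3$. Suppose that $J$ is $L$-Lipschitz on the closed ball with centre $x_k$ and radius $2(q+1)E_k/\sqrt{\lambda_k}$, and that $\lambda_k\ge KLE_k$. Then all $y_{k,j}$ lie in this ball, $\|F(y_{k,j})\|\le2E_k$, and*
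$$|\rho_k-1|\le KLE_k/\lambda_k.$$

*Proof.* We omit the index $k$ and put $D_j=\sum_{i\le j}\alpha_i\|d_i\|$. Since $1\le\alpha_j\le2$, we have $\|I-\alpha_jB\|\le1$. Also $\|d_j\|\le\|F(y_j)\|/(2\sqrt\lambda)$.

Suppose that $j\le q$ and $\|F(y_i)\|\le(1+\frac i{q+1})E$ for $i\le j$. Then $D_j\le2(q+1)E/\sqrt\lambda$, so $y_{j+1}$ lies in the ball and
$$\|\nu_j\|\le LD_j\alpha_j\|d_j\|\le LD_j^2\le E/(q+1).\tag{2.5}$$
By (2.1), the assumed bound also holds for $i=j+1$. This proves the first two assertions by induction.

The $j$th term of $\operatorname{Pred}$ equals
$$\alpha_j(2-\alpha_j)\|Jd_j\|^2+2\alpha_j\lambda\|d_j\|^2.\tag{2.6}$$
Hence $\operatorname{Pred}\ge2\lambda\sum_j\|d_j\|^2\ge\lambda D_q^2/(2(q+1))$. On the other hand,
$$|\operatorname{Ared}-\operatorname{Pred}|\le\sum_{j=0}^q\Bigl|\|(I-\alpha_jB)F(y_j)\|^2-\|F(y_{j+1})\|^2\Bigr|\le4E\sum_{j=0}^q\|\nu_j\|\le4(q+1)LED_q^2.$$
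Therefore $|\rho-1|\le8(q+1)^2LE/\lambda\le KLE/\lambda$. □

**Theorem 2.3.** *If $J$ is bounded and Lipschitz continuous on $R^n$, then Algorithm SMLM either stops or satisfies $\|J_k^TF_k\|\to0$.*

*Proof.* Suppose that it does not stop. By (2.6), $\operatorname{Pred}_k>0$, so $E_k$ is nonincreasing. Lemma 2.2 gives $\rho_k\ge\eta_1$ whenever $\mu_k\ge KLE_0^{1-\delta}/(1-\eta_1)$. Thus $\mu_k$ and $\lambda_k$ are bounded, and infinitely many iterations are accepted. At an accepted iteration, the term $j=0$ of (2.6) gives
$$E_k^2-E_{k+1}^2\ge\eta_0\,d_{k,0}^T(J_k^TJ_k+\lambda_kI)d_{k,0}\ge\frac{\eta_0\|J_k^TF_k\|^2}{\|J_k\|^2+\lambda_k}.$$
So $J_k^TF_k\to0$ along the accepted iterations. A rejected iteration has the same $x_k$ as the next accepted one. □

## 3. Convergence rate of the spectral modified LM algorithm

**Assumption 3.1.** *Algorithm SMLM generates an infinite sequence converging to some $x^*\in X^*$. On a ball around $x^*$, the Jacobian is $L$-Lipschitz and, for some $\bar c>0$,*
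$$\|F(x)\|\ge\bar c\operatorname{dist}(x,X^*).\tag{3.1}$$

Let $s_1>\dots>s_r$ be the distinct nonzero singular values of $J_*=J(x^*)$. Let $\mathcal P_1,\dots,\mathcal P_r$ be the orthogonal projectors onto the corresponding left singular subspaces, and let $\mathcal P_0$ be the one onto the null space of $J_*^T$. The letters $c$ and $C$ denote positive constants independent of $k$, which may change from line to line.

Write $\bar y$ for a point of $X^*$ nearest to $y$. For $x$ and $y$ near $x^*$,
$$\|F(y)-J(x)(y-\bar y)\|\le L\bigl(\|y-x\|+\|y-\bar y\|\bigr)\|y-\bar y\|.\tag{3.2}$$
Taking $x=x^*$ and using (3.1), we obtain
$$\|\mathcal P_0F(y)\|\le C\|y-x^*\|\,\|F(y)\|.\tag{3.3}$$
In particular $r\ge1$, since otherwise $F$ would vanish near $x^*$ and the algorithm would stop.

### 3.1. Properties of the steps

**Lemma 3.2.** *Under Assumption 3.1, for all large $k$ the iteration is accepted, $\mu_k=m$, $r_k=r$, and*
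$$\|\nu_{k,j}\|\le CE_k\|F(y_{k,j})\|,\qquad\|y_{k,j}-x^*\|\le CE_k,\qquad|\tau_{k,i}-s_i|\le CE_k.$$

*Proof.* Since $\mu_k\ge m$ and $\delta<1$, both $E_k/\sqrt{\lambda_k}$ and $E_k/\lambda_k$ tend to zero. So Lemma 2.2 applies for large $k$, and $\rho_k\to1$. Eventually, therefore, every iteration is accepted and $\mu_k=m$.

Let $y=y_{k,j}$. From (1.2) and (3.2) with $x=x_k$,
$$\|d_{k,j}\|\le\|y-\bar y\|\left(1+\frac{L(\|y-x_k\|+\|y-\bar y\|)}{2\sqrt{\lambda_k}}\right).$$
By Lemma 2.2 and (3.1), the last factor is $1+O(E_k/\lambda_k)$. Hence $\|d_{k,j}\|\le C\|F(y_{k,j})\|\le CE_k$, and (2.5) gives the bound on $\nu_{k,j}$.

Next, $\|(I-B_k)J_k\|\le\sqrt{\lambda_k}/2$. With (3.1) and (3.2), this yields $\|(I-B_k)F_k\|\le C\sqrt{\lambda_k}E_k$. By (2.1) we get $E_{k+1}\le C\sqrt{\lambda_k}E_k=o(E_k)$. Consequently
$$\|x_k-x^*\|\le C\sum_{i\ge k}E_i\le CE_k,$$
and the same bound holds for every $y_{k,j}$.

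Finally, the singular values of $J_k$ differ from those of $J_*$ by at most $\|J_k-J_*\|\le CE_k=o(\lambda_k)$. Since $\lambda_k\to0$, for large $k$ the test (2.3) is passed exactly at those $i$ where the corresponding gap of $J_*$ is nonzero. This proves the assertions on $r_k$ and $\tau_{k,i}$. □

**Lemma 3.3.** *Under Assumption 3.1, for all large $k$, $0\le j\le q$ and $0\le i\le r$,*
$$\|\mathcal P_iF(y_{k,j+1})\|\le C\lambda_k\|\mathcal P_iF(y_{k,j})\|+CE_k\|F(y_{k,j})\|.\tag{3.4}$$
*The first term on the right can be omitted if $i=0$, or if $j\ge1$ and the step uses the index $i$.*

*Proof.* Put $f=F(y_{k,j})$. By (2.1) and Lemma 3.2, $\|F(y_{k,j+1})\|\le C\|f\|$. So the case $i=0$ follows from (3.3).

Let $H_k=J_kJ_k^T$, $H_*=J_*J_*^T$ and $B_k^*=H_*(H_*+\lambda_kI)^{-1}$. Then
$$(B_k-B_k^*)f=\lambda_k(H_k+\lambda_kI)^{-1}\,(H_k-H_*)\,(H_*+\lambda_kI)^{-1}f.$$
Here $\|\lambda_k(H_k+\lambda_kI)^{-1}\|\le1$ and $\|H_k-H_*\|\le CE_k$. By (3.3),
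$$\|(H_*+\lambda_kI)^{-1}f\|\le s_r^{-2}\|f\|+\lambda_k^{-1}\|\mathcal P_0f\|\le C\|f\|.$$
Thus, for $i\ge1$, (2.1) gives
$$\mathcal P_iF(y_{k,j+1})=\frac{\lambda_k+(1-\alpha_{k,j})s_i^2}{s_i^2+\lambda_k}\,\mathcal P_if+O(E_k\|f\|).$$
The numerator is $\lambda_k$ for an LM step, and $\lambda_k(1-s_i^2/\tau_{k,l}^2)$ for a step using the index $l$. It is always $O(\lambda_k)$, and it is $O(\lambda_kE_k)$ when $l=i$. □

### 3.2. A recurrence for the residuals

Put $\varepsilon_k=E_k/\lambda_k$ and
$$\Theta_k=\prod_{i=0}^{k-1}\lambda_i^{q+1}\prod_{1\le l\le qk/r}\varepsilon_{k-\lceil lr/q\rceil}.\tag{3.5}$$
Note that the approximate step numbered $qk-lr$ belongs to iteration $k-\lceil lr/q\rceil$. Both main theorems are proved by comparing $E_k$ with $\Theta_k$.

**Lemma 3.4.** *Let $E_k>0$ tend to zero, and let $\lambda_k=\mu_kE_k^\delta$ with $\mu_k$ between two positive constants.*

*(a) If $E_k\le e^{C(k+1)}\Theta_k$ for all $k$, then $E_k\le\exp(-\gamma p^k)$ for some $\gamma>0$ and all large $k$.*

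*(b) If $E_k\ge e^{-C(k+1)^2}\Theta_k$ for all $k$, then $E_k\ge\exp(-\Gamma p^k)$ for some $\Gamma>0$ and all $k$.*

*Proof.* Let $a_k=-\log E_k$. The number of $l\ge1$ with $\lceil lr/q\rceil\le i$ is $\lfloor iq/r\rfloor$. Hence, by (1.3),
$$-\log\Theta_k=\sum_{i=0}^{k-1}c_{k-i}a_i+O(k).$$

(a) We have $a_k\ge\sum_{i=0}^{k-1}c_{k-i}a_i-C_1(k+1)$ for some $C_1>0$. Put $C_2=C_1/\min_ic_i$ and $b_k=a_k-C_2$. Then
$$b_k\ge\sum_{i=0}^{k-1}c_{k-i}b_i-C_1-C_2.$$
Now $b_i\to\infty$, and the $c_i$ lie between positive constants. So there is $k_1$ such that $\sum_{i=0}^{k_1}c_{k-i}b_i\ge C_1+C_2+1$ for all $k>k_1$. Choose $\gamma>0$ with $\gamma\max_ic_i\sum_{i=-\infty}^{k_1}p^i\le1$. By induction on $k>k_1$ and (1.4),
$$b_k\ge1+\sum_{k_1<i<k}c_{k-i}\gamma p^i\ge\gamma\sum_{i=-\infty}^{k-1}c_{k-i}p^i=\gamma p^k.$$

(b) We have $a_k\le\sum_{i=0}^{k-1}c_{k-i}a_i+C(k+1)^2$. Let $A_k=\max\{0,a_0,a_1p^{-1},\dots,a_kp^{-k}\}$. By (1.4), $A_k\le A_{k-1}+C(k+1)^2p^{-k}$. Hence $A_k$ is bounded. □

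When all iterations are accepted, we use the following normalization. The *weight* of a point in the run is the product of the LM parameters of all steps taken to reach it, LM steps included. For $t\ge1$, let $\omega_t$ be the residual norm at the point reached by approximate step $t-1$, divided by the weight of that point. Let $\omega_0=E_0$. Then
$$\omega_{qk}=E_k\Big/\prod_{i=0}^{k-1}\lambda_i^{q+1}.\tag{3.6}$$

### 3.3. Convergence order of Algorithm SMLM

**Theorem 3.5.** *Let Assumption 3.1 hold, let $J(x^*)$ have $r$ distinct nonzero singular values, and let $p=p(q,r,\delta)$. Then there is $\gamma>0$ such that*
$$\|x_k-x^*\|\le\exp(-\gamma p^k)$$
*for all large $k$. In particular, the R-order is at least $p$.*

*Proof.* Discard finitely many iterations and renumber, so that Lemmas 3.2 and 3.3 hold from $k=0$. Then $\varepsilon_k=E_k^{1-\delta}/m$ is nonincreasing, and any $r$ consecutive approximate steps use each of the indices $1,\dots,r$.

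Let $f$ and $f^+$ be the residuals before and after a step of iteration $k$, each divided by its weight. By (3.4),
$$\|\mathcal P_if^+\|\le C\|\mathcal P_if\|+C\varepsilon_k\|f\|,\tag{3.7}$$
where the first term is absent if $i=0$ or if the step uses the index $i$. In particular $\|f^+\|\le C\|f\|$.

Consider the part of the run between the points defining $\omega_t$ and $\omega_{t+r}$. It consists of $r$ approximate steps and at most $r$ LM steps. Throughout this part, $\|f\|\le C\omega_t$ and $\varepsilon_k\le\varepsilon_{\lfloor t/q\rfloor}$. Just after the step that uses the index $i$, we have
$$\|\mathcal P_if\|\le C\varepsilon_{\lfloor t/q\rfloor}\omega_t.$$
By (3.7), this bound persists through the remaining steps with a larger constant. It also holds for $i=0$ after every step. Summing over $i$ gives
$$\omega_{t+r}\le C\varepsilon_{\lfloor t/q\rfloor}\,\omega_t.\tag{3.8}$$

Apply (3.8) with $t=qk-lr$ for $1\le l\le qk/r$. By (3.5) and (3.6), we get $E_k\le e^{C(k+1)}\Theta_k$. The theorem follows from Lemma 3.4(a) and $\|x_k-x^*\|\le CE_k$. □

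## 4. A lower bound for general step size rules

A *step size rule with bound $\hat\alpha$* is a deterministic procedure that returns $\alpha_{k,j}\in[-\hat\alpha,\hat\alpha]$ for $1\le j\le q$. Its input is $x_0$ and all values of $F$ and $J$ computed by the algorithm up to and including $F(y_{k,j})$. In this section $\hat\alpha$ is any positive number. We impose no condition of continuity, cost or memory.

The unit step of [5, 6], the line search of [7] and the rule (2.4) are examples. To *run* a rule means to use it in place of (2.4) in Algorithm 2.1.

**Theorem 4.1.** *Fix $0<\delta<1$, integers $q,r\ge1$, a bound $\hat\alpha$, and the parameters $\mu_0,m,\eta_0,\eta_1,\eta_2$. Let $n\ge r$ if $q=1$, and $n\ge r(q+2r)$ if $q\ge2$. There is a constant $L$ such that, for every step size rule with bound $\hat\alpha$, there are a $C^2$ map $F:R^n\to R^n$ and a point $x_0$ with the following properties.*

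*(a) On all of $R^n$, $\|J(x)\|\le3$, $J$ is $L$-Lipschitz, and $\|F(x)\|\ge\frac12\operatorname{dist}(x,X^*)$.*

*(b) The run from $x_0$ is infinite and converges to some $x^*\in X^*$, and $J(x^*)$ has exactly $r$ distinct nonzero singular values.*

*(c) With $p=p(q,r,\delta)$, we have $\operatorname{dist}(x_k,X^*)\ge\exp(-\Gamma p^k)$ for some $\Gamma>0$ and all $k$.*

*The pair $(F,x_0)$ can be chosen with $\|F(x_0)\|$ arbitrarily small.*

It suffices to treat the smallest $n$. For larger $n$, append zero equations and variables on which $F$ does not depend. The steps (1.2) do not move these variables.

### 4.1. Construction of the equations

Fix distinct numbers $s_1,\dots,s_r\in[1,2]$. Let $S$ be a diagonal $n\times n$ matrix whose set of diagonal entries is $\{s_1,\dots,s_r\}$. Call a matrix *conformal* if it is a positive multiple of an orthogonal matrix. A *model* is an affine map $x\mapsto MS(x-z)$ with $M$ conformal.

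We run the rule and answer each request for $F$ or $J$ from a current model. Initially $M=I$ and $z=0$. If $y$ is the current point, we call $w=S(y-z)$ the *current error*.

At each approximate step $(k,j)$, after the rule has chosen $\alpha_{k,j}$, we select a conformal matrix $T$ such that
$$\|T-I\|\le\theta_k:=2^{-k}E_k,\qquad TSd_{k,i}=Sd_{k,i}\quad(1\le i<j).\tag{4.1}$$
We then replace $M$ by $MT^{-1}$, and $z$ by the point $z'$ with $S(y_{k,j}-z')=Tw$. The new model agrees with the old one at $y_{k,1},\dots,y_{k,j}$, because for $1\le i\le j$
$$MT^{-1}\bigl(S(y_{k,i}-y_{k,j})+Tw\bigr)=M\bigl(S(y_{k,i}-y_{k,j})+w\bigr).$$

Let $\Phi_k(x)=M_kS(x-z_k)$ and $w_k$ be the model and the error at the start of iteration $k$. Put
$$\tilde\lambda_k=\lambda_k/\|M_k\|^2,\qquad\tilde B_k=S^2(S^2+\tilde\lambda_kI)^{-1},\qquad R=M_k^{-1}M.$$
Thus $R$ is the product of the inverses of the matrices $T$ already used in iteration $k$. Since $J_k=M_kS$ and the current residual is $Mw$, (1.2) gives $Sd_{k,j}=-\tilde B_kRw$. The error therefore evolves by
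$$w^+=(I-\tilde B_k)w\quad\text{(LM step)},\qquad w^+=Tw-\alpha_{k,j}\tilde B_kRw\quad\text{(approximate step)},\tag{4.2}$$
where $w$ and $R$ are taken before the model is changed.

**Lemma 4.2.** *Let $E_0$ be sufficiently small, and let the matrices $T$ satisfy (4.1). As long as $E_k\ne0$, iteration $k$ is accepted, $m\le\mu_k\le\mu_0$, $\tilde\lambda_k\le1$, $E_{k+1}\le E_k/2$, and $\|M-I\|\le1/2$ throughout the iteration. If $E_k\neq0$ for all $k$, then all the answers are values and Jacobians of a single $C^2$ map $F$ satisfying (a) and (b) of Theorem 4.1.*

*Proof.* All constants in this proof are independent of the rule and of $x_0$.

We prove the first assertion by induction on $k$. The sum of the norms $\|T-I\|$ up to the end of iteration $k$ is at most $2qE_0$. For small $E_0$ this gives $\|M-I\|\le1/2$, $\|R\|\le3$ and $\|T\|\le2$. By (4.2), the LM step multiplies $\|w\|$ by at most $\tilde\lambda_k\le4\lambda_k$. An approximate step multiplies it by at most $2+3\hat\alpha$.

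Hence all errors, residuals and steps of iteration $k$ that follow the LM step are $O(\lambda_kE_k)$. So are all the linearized residuals in $\operatorname{Pred}_k$. It follows that both $\operatorname{Ared}_k$ and $\operatorname{Pred}_k$ equal $E_k^2(1+O(\lambda_k^2))$. Since $\lambda_k\le\mu_0E_0^\delta$ is small, we obtain $\rho_k>\eta_2$, $\tilde\lambda_k\le1$ and $E_{k+1}\le E_k/2$. This completes the induction.

The same estimates have two further consequences. First, $y_{k,1},\dots,y_{k,q+1}$ and $z_{k+1}$ lie within $O(\lambda_kE_k)$ of $z_k$. Second, $E_{k+1}\le C\|F(y_{k,j})\|$ for all $j$. As $E_k$ decreases, there is therefore $\kappa>0$ such that every residual returned up to and including $F(x_k)$ has norm at least $3\kappa E_k$.

Let $\Omega_k$ be the open ball with centre $z_k$ and radius $\kappa E_k$, and let $\Omega_k'$ be the concentric open ball of half the radius. For small $E_0$, the ball $\Omega'_k$ contains $y_{k,1},\dots,y_{k,q+1}$ and $\Omega_{k+1}$. Take a smooth function $\chi_k$ with compact support in $\Omega_k$, equal to $1$ on $\Omega_k'$, whose $i$th derivative is $O(E_k^{-i})$ for $i=0,1,2$. Define
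$$G_0=\Phi_0,\qquad G_{k+1}=G_k+\chi_k(\Phi_{k+1}-\Phi_k).$$

The affine map $\Phi_{k+1}-\Phi_k$ vanishes at $y_{k,1}$ and has linear part $O(\theta_k)$. Hence the $i$th derivative of $G_{k+1}-G_k$ is $O(2^{-k}E_k^{2-i})$, uniformly on $R^n$, for $i=0,1,2$. So $G_k$ converges, with two derivatives, to a $C^2$ map $F$ whose second derivative is bounded by a constant $L$. For small $E_0$, we also have $\|G_k'-S\|\le1/2$ and $\|J-S\|\le1/2$ everywhere.

We now show by induction that $G_k$ reproduces all answers up to and including those at $x_k$. Because the balls are nested, $G_k=\Phi_k$ on $\Omega_k$ and $G_{k+1}=\Phi_{k+1}$ on $\Omega_k'$. So $G_{k+1}$ reproduces the answers at $y_{k,1},\dots,y_{k,q+1}=x_{k+1}$. If $y$ is $x_k$ or an earlier evaluation point, then
$$3\kappa E_k\le\|G_k(y)\|=\|G_k(y)-G_k(z_k)\|\le3\|y-z_k\|.$$
Thus $y\notin\Omega_k$, and $G_{k+1}=G_k$ near $y$. This completes the induction, and $F$ reproduces all answers.

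Finally, $\|F(x)-F(x')\|\ge\frac12\|x-x'\|$ for all $x,x'$. Since $E_k\to0$, the iterates converge to the unique zero $x^*$ of $F$, and (a) follows. Moreover $J(x^*)=(\lim M_k)S$, and $\lim M_k$ is conformal. This proves (b). □

It remains to choose $x_0$ and the matrices $T$ so that
$$E_k\ge e^{-C(k+1)^2}\Theta_k>0\qquad\text{for all }k.\tag{4.3}$$
Here $C$ may depend on $x_0$ and the rule. For a rational function $g(u)$, write $[g]=(g(s_1^2),\dots,g(s_r^2))^T$.

**Lemma 4.3.** *Let $\Pi(u)$ be a product of at most $2r$ factors $u+\lambda$, each with its own $\lambda\in(0,1]$. There are a unit vector $\xi_\Pi\in R^r$ and a number $c_\Pi\ge c$, where $c>0$ depends only on $s_1,\dots,s_r$, such that*
$$\xi_\Pi^T[P/\Pi]=c_\Pi P(0)$$
*for every polynomial $P$ of degree at most $r-1$. In particular, $\|[P/\Pi]\|\ge c|P(0)|$.*

*Proof.* Let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials for the nodes $s_i^2$, and put $v_i=\ell_i(0)\Pi(s_i^2)$. Then $v^T[P/\Pi]=P(0)$ and $0<\|v\|\le C$. Take $\xi_\Pi=v/\|v\|$. □

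### 4.2. One approximate step

*Proof of Theorem 4.1 for $q=1$.* Let $n=r$ and $S=\operatorname{diag}(s_1,\dots,s_r)$, and take any small $x_0\neq0$. The second condition in (4.1) is empty. The error after the LM step is $v_k=(I-\tilde B_k)w_k$, and $\|v_k\|\ge c\lambda_kE_k$.

For any vector $f$ with $\|f\|=\theta_k\|v_k\|$, there is a conformal $T$ with $Tv_k=v_k+f$ and $\|T-I\|=\theta_k$. This is clear if $n=1$. Otherwise identify a plane containing $v_k$ and $f$ with $\mathbb C$. Let $T$ be multiplication by $1+f/v_k$ on this plane, and by $|1+f/v_k|$ on its orthogonal complement.

We take $f_i=\pm\theta_k\|v_k\|/\sqrt r$, with the sign of the $i$th entry of $(I-\alpha_{k,1}\tilde B_k)v_k$ (either sign if that entry is zero). By (4.2),
$$|w_{k+1,i}|=|g_k(s_i^2)|\,|w_{k,i}|+\frac{\theta_k\|v_k\|}{\sqrt r},\qquad g_k(u)=\frac{\tilde\lambda_k\bigl(\tilde\lambda_k+(1-\alpha_{k,1})u\bigr)}{(u+\tilde\lambda_k)^2}.$$
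So no $E_k$ vanishes, and
$$\|w_{k+r}\|\ge\frac{\theta_k\|v_k\|}{\sqrt r}\,\bigl\|[g_{k+1}\cdots g_{k+r-1}]\bigr\|.$$
Whatever the step sizes are, the numerator of $g_{k+1}\cdots g_{k+r-1}$ has degree at most $r-1$, and its value at $0$ is $\tilde\lambda_{k+1}^2\cdots\tilde\lambda_{k+r-1}^2$. Lemma 4.3 gives
$$E_{k+r}\ge c\,\theta_k\lambda_kE_k\,\lambda_{k+1}^2\cdots\lambda_{k+r-1}^2,$$
that is, $\omega_{k+r}\ge c\,2^{-k}\varepsilon_k\omega_k$. Iterating this inequality yields (4.3). Assertion (c) now follows from Lemma 3.4(b) and $\operatorname{dist}(x_k,X^*)\ge E_k/3$. □

### 4.3. Several approximate steps

When $q\ge2$, the matrix $T$ must fix the earlier approximate steps of the same iteration. We rotate a small part of the error into a new subspace at every approximate step, and draw on that part again $r$ approximate steps later.

Let $N=q+2r$ and $n=rN$. Identify $R^n$ with the $r\times N$ matrices under the Frobenius inner product, and let $S$ be left multiplication by $\operatorname{diag}(s_1,\dots,s_r)$. Let $\mathbf 1=(1,\dots,1)^T\in R^r$. Choose orthonormal vectors $e_{-r},\dots,e_{-1}\in R^N$ and a small $\beta>0$, and define $x_0$ by
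$$w_0=\beta\sum_{t=-r}^{-1}\mathbf 1e_t^T.$$
For $t<0$ we put $\beta_t=\beta$, and "since step $t$" means since the start of the run.

At approximate step $t\ge0$, which belongs to iteration $k=\lfloor t/q\rfloor$, choose a unit vector $e_t\in R^N$ such that
$$w_ke_t=0,\qquad e_t\perp e_{t'}\quad\text{for all }t'\ge-r\text{ with }t-q-r<t'<t.\tag{4.4}$$
These are at most $N-1$ homogeneous linear conditions, so $e_t$ exists.

Let $\Pi_t$ be the product of the factors $u+\tilde\lambda$ of all steps, LM steps included, taken since approximate step $t-r$ and before step $t$. It has at most $2r-1$ factors. The matrices
$$V_t=\xi_{\Pi_t}e_{t-r}^T,\qquad U_t=r^{-1/2}\,\mathbf 1e_t^T$$
are orthonormal. Let $T_t$ be the rotation of their plane that takes $V_t$ to $\cos\theta_k\,V_t+\sin\theta_k\,U_t$, extended by the identity on the orthogonal complement. With $w$ the error before step $t$, put
$$\beta_t=r^{-1/2}\sin\theta_k\,\langle V_t,w\rangle.\tag{4.5}$$

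The maps $T_{t'}^{\pm1}$ change a matrix $Z$ only by a combination of $V_{t'}$ and $U_{t'}$. Hence, by (4.4),
$$(T_{t'}^{\pm1}Z)e_t=Ze_t\quad(t-q<t'<t+r,\ t'\ne t),\qquad(T_t^{\pm1}Z)e_t-Ze_t\in\operatorname{span}\{\mathbf 1\}.\tag{4.6}$$
By (4.2), (4.4) and (4.6), we have $we_t=(Rw)e_t=0$ at every point of iteration $k$ before step $t$. In particular, if step $t$ is $(k,j)$, then
$$(Sd_{k,i})e_t=0\qquad(1\le i\le j).\tag{4.7}$$

**Lemma 4.4.** *Fix $t\ge-r$ and a moment after approximate step $t$ and before approximate step $t+r$. Let $h\le r-1$ be the number of approximate steps taken since step $t$. Let $\Pi$ be the product of the factors $u+\tilde\lambda$ of all steps taken since step $t$. Then:*

*(a) The current error satisfies $we_t=[P/\Pi]$, where $\deg P\le h$ and $P(0)=\beta_t\Pi(0)$.*

*(b) The direction $d$ of each approximate step taken after the latest LM step satisfies $(Sd)e_t=[Q/\Pi]$, where $\deg Q\le h$ and $Q(0)=0$.*

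*Proof.* We use induction on the number of steps since step $t$. If $t<0$, both assertions hold at the start of the run. Let $t\ge0$, and let $w$ be the error before step $t$. Since $we_t=(Rw)e_t=0$, we have $\langle U_t,w\rangle=0$ and
$$w^+e_t=(T_tw)e_t=\beta_t\mathbf 1.$$
So (a) holds just after step $t$, and (b) holds by (4.7).

An LM step replaces $P$ by $\tilde\lambda P$ and $\Pi$ by $(u+\tilde\lambda)\Pi$. This preserves (a) and makes (b) empty.

Now consider an approximate step $t'$ with $t<t'<t+r$, with direction $d$ and step size $\alpha$. By (4.6),
$$(T_{t'}w)e_t=we_t,\qquad(Rw)e_t=we_t+\zeta\mathbf 1$$
for some scalar $\zeta$. We have $\zeta=0$ unless step $t$ belongs to the current iteration. In that case no LM step has been taken since step $t$, so $\deg\Pi=h$. In both cases $\deg(P+\zeta\Pi)\le h$. With $\Pi^+=(u+\tilde\lambda)\Pi$, we obtain
$$(Sd)e_t=[Q/\Pi^+],\qquad Q=-u(P+\zeta\Pi),$$
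$$w^+e_t=[P^+/\Pi^+],\qquad P^+=(u+\tilde\lambda)P+\alpha Q.$$
Both numerators have degree at most $h+1$. Also $Q(0)=0$ and $P^+(0)=\beta_t\Pi^+(0)$. The numerators of the earlier directions are multiplied by $u+\tilde\lambda$, which preserves (b). □

*Proof of Theorem 4.1 for $q\ge2$.* We first check (4.1). The rotation $T_t$ satisfies $\|T_t-I\|\le\theta_k$. Let $d$ be the direction of an earlier approximate step of the same iteration. Lemma 4.4(b) for the index $t-r$, together with Lemma 4.3, gives $\langle V_t,Sd\rangle=0$. By (4.7), $\langle U_t,Sd\rangle=0$. Hence $T_tSd=Sd$.

Next, (4.5), Lemma 4.4(a) for the index $t-r$, and Lemma 4.3 give, inductively,
$$\beta_t\ge c\,\theta_k\,\Pi_t(0)\,\beta_{t-r}>0,\qquad k=\lfloor t/q\rfloor.$$
For $t\ge0$, let $\tilde\beta_t$ be $\beta_t$ divided by the weight of the point reached by step $t$. For $t<0$, let $\tilde\beta_t=\beta$. Since $\tilde\lambda_i\ge\frac49\lambda_i$ for all $i$, the last inequality becomes
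$$\tilde\beta_t\ge c\,2^{-k}\varepsilon_k\,\tilde\beta_{t-r},\qquad k=\lfloor t/q\rfloor,\quad t\ge0.\tag{4.8}$$

The point $x_k$ is reached after approximate step $qk-r$ and before approximate step $qk$. Lemma 4.4(a), Lemma 4.3 and $E_k\ge\frac12\|w_ke_{qk-r}\|$ therefore give
$$\omega_{qk}\ge c\,\tilde\beta_{qk-r}>0.$$
This uses only iterations before the $k$th, so by induction no $E_k$ vanishes.

Finally, apply (4.8) with $t=qk-lr$ for $1\le l\le qk/r$. There are at most $qk$ such values, so (3.5) and (3.6) yield (4.3). Lemmas 4.2 and 3.4(b) complete the proof. □

## 5. Values of the optimal order

By (1.3), equation (1.4) can be written as
$$p=1+(q+1)\delta+(1-\delta)(p-1)\sum_{l=1}^\infty p^{-\lceil lr/q\rceil}.\tag{5.1}$$
The last term is the gain over $p_\infty=1+(q+1)\delta$. The sum is at most $1/(p^{r/q}-1)$, and $(p-1)/(p^{r/q}-1)$ is nonincreasing in $p>1$ when $r\ge q$. Hence
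$$0<p-p_\infty\le\frac{(1-\delta)(p_\infty-1)}{p_\infty^{r/q}-1}\qquad(r\ge q).$$
So the gain decays at least geometrically in $r$.

On the other hand, (1.4) gives $p^r\ge1+\sum_{i\le r}c_i>q+1$. For fixed $r$, the optimal order therefore stays above $(q+1)^{1/r}$ as $\delta\to0$, while $p_\infty\to1$.

In three cases $p$ has a simple closed form:
$$p(q,1,\delta)=q+1+\delta,\qquad p(q,q,\delta)=2+q\delta,\qquad p(1,2,\delta)=\delta+\sqrt{\delta^2+\delta+2}.$$
Table 1 lists rounded roots of (1.4) for $q=1$.

**Table 1.** The optimal R-order with one approximate step

| $\delta$ | Order in [7] | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| 1/4 | 1.500 | 2.250 | 1.771 | 1.641 |
| 1/2 | 2.000 | 2.500 | 2.158 | 2.068 |
| 3/4 | 2.500 | 2.750 | 2.570 | 2.525 |

For $q=1$ we have $\sum_ic_i3^{-i}=\delta+(1-\delta)/(3^r-1)<1$, so $p<3$. Thus, when $\delta<1$, no step size rule in the sense of Section 4 can guarantee the cubic convergence that holds for $1\le\delta\le2$.
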